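\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{dcond}{Design condition}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Deterministic Frequency Control of Thermostatic Loads at Arbitrary Gain on Passive Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thermostatically controlled loads (TCLs) that switch at frequency thresholds support the grid without delay, but the feedback can synchronize their cycles. The existing guarantee against this concerns a single bus, the limit of infinitely many loads and finite time intervals, and it needs a small gain condition. We show that under this condition the loads cannot reduce the peak frequency deviation by more than a factor of three. We then give a deterministic scheme whose activation thresholds are unrestricted. Each load keeps a private clock and steers its temperature to one of three precomputed cycles, selected by the local frequency. We prove that every finite population is then passive, up to a hysteresis loss and a fluctuation that the feedback cannot influence. Consider $|N|$ loads of equal magnitude and fixed total power, with pairwise incommensurate periods and sufficiently narrow frequency hysteresis, on a stable, strictly passive linear network with secondary control. The mean square frequency deviation is $O(1/|N|)$, and all loads follow their uncontrolled cycles exactly, outside a fraction $O(1/|N|)$ of the time. If the generation dynamics have no undamped oscillations, the scheme can also be tuned, independently of $|N|$, to keep the frequency deviation below any prescribed level for all time after a transient. The results assume a known first order thermal model and no compressor lockout.
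\end{abstract}

\section{Introduction}

\textbf{Motivation and literature review:}
Refrigerators and air conditioners can change their demand as soon as they measure a frequency deviation, which makes them an attractive source of fast reserves \cite{short}. They are also oscillators. A frequency event moves their phases together, the resulting rebound moves the frequency, and this loop may sustain itself. Such synchronization was exhibited in \cite{angeli}, and much of the later work avoids it by switching at random \cite{angeli,tindemans,vrettos}. For randomized loads with reversible nominal dynamics, \cite{busic} proves that the linearized mean field model is passive.

Less is known about deterministic control. Simulations indicate that heterogeneity can prevent synchronization \cite{webborn}, and a desynchronization algorithm is analyzed in \cite{bendtsen}. The safe protocols of \cite{sinitsyn,mehta} use memory and timers to restore the steady state distribution of a population after an open loop power pulse.

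The closed loop result nearest to this paper is due to Kasis and Lestas \cite{KL}. They let TCLs on a single bus switch at frequency thresholds, and show that in the limit of many loads the frequency deviation is arbitrarily small on some arbitrarily long time interval. Their thresholds must satisfy a small gain condition, which involves the impulse response of the whole power system. They leave networks, improved designs and the rate of desynchronization for future work.

No gain restriction is needed for on-off loads \emph{without} thermal dynamics. These are passive, and can be connected to a passive network with arbitrary thresholds \cite{KML}. A TCL is different because it must later recover the energy that it sheds, possibly when the frequency is low again. This paper asks whether deterministic TCLs can nevertheless be given the same freedom, without widening their temperature bands or changing their normal operation.

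\textbf{Contribution:}
We answer this question affirmatively for stable, strictly passive linear networks with secondary control, assuming that each load knows its thermal model and has no lockout time. The results are as follows.
\begin{enumerate}
\item Under the condition of \cite{KL}, the peak deviation is at least one third of its uncontrolled value. For generic periods, deviations of a size independent of the number of loads recur forever. If the condition is simply dropped, heterogeneous loads can switch in unison forever (Proposition \ref{prop:limits}).
\item We propose a scheme that reacts instantly at arbitrary thresholds, and find an explicit storage function for any finite population that uses it (Theorem \ref{thm:passive}).
\item With narrow enough hysteresis and pairwise incommensurate periods, $|N|$ loads of equal magnitude and fixed total power cause a mean square frequency deviation $O(1/|N|)$. They depart from their uncontrolled cycles for a fraction $O(1/|N|)$ of the time, and for an exponentially small fraction if the periods are generic (Theorems \ref{thm:ms} and \ref{thm:rest}).
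\item If generation has no undamped oscillations, any prescribed bound on the frequency deviation can be enforced for \emph{all} time after a transient, by a design that retains the previous properties (Theorem \ref{thm:sup} and Corollary \ref{cor:main}).
\end{enumerate}
Strict passivity is not assumed in \cite{KL}, so our theorems do not contain theirs. The idea of using memory to undo the effect of an intervention comes from \cite{sinitsyn}, and the frequency relay with hysteresis comes from \cite{KML}. The storage function is in the spirit of hysteresis potentials \cite{brokate}. The new ingredients are three ordered, phase locked reference cycles and the dissipation inequality that they yield.

\textbf{Paper structure:}
Sections \ref{sec:not} and \ref{sec:net} give the notation and the network model. Section \ref{sec:tcl} describes the loads and the limitations of the existing scheme. Section \ref{sec:main} contains the new scheme and the main results, Section \ref{sec:ex} an example, and Section \ref{sec:con} the conclusions. All proofs are in the appendix.

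\section{Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm of a vector or the cardinality of a set, and $\|\cdot\|$ for the induced matrix norm. We let $(a)_+=\max(a,0)$ and $\sgn 0=0$. For a signal $f$,
\[
\mathbb{E}(f)=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau f(t)\,dt,
\]
and $\overline{\mathbb{E}}(f)$ is the corresponding upper limit. Discrete valued signals are right continuous. Differential inequalities hold almost everywhere. Real numbers are \emph{rationally independent} if they are linearly independent over $\mathbb{Q}$.

\section{Power system model}\label{sec:net}

Let $\mathcal{B}$ be a finite set of buses, $N$ a finite set of TCLs, and $N_i$ the set of TCLs at bus $i$. Load $j$ has magnitude $\overline d_j>0$ and switching state $\sigma_j\in\{0,1\}$. The vector $\omega$ of bus frequency deviations satisfies
\begin{equation}\label{eq:swing}
M\dot\omega=-p^L+p^M-d^s,\qquad d^s_i=\sum_{j\in N_i}\overline d_j\sigma_j .
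\end{equation}
Here $M$ is a positive diagonal inertia matrix and $p^L$ is a constant uncontrollable demand. The vector $p^M$ is the net supply from generation, damping and line flows.

\subsection{Generation and network dynamics}

The net supply is the output of a linear system,
\begin{equation}\label{eq:gen}
p^M=\hat C\hat x+\hat D\omega,\qquad \dot{\hat x}=\hat A\hat x+\hat B\omega .
\end{equation}
We set
\[
A=\begin{bmatrix}M^{-1}\hat D&M^{-1}\hat C\\ \hat B&\hat A\end{bmatrix},\quad
B=\begin{bmatrix}-M^{-1}\\0\end{bmatrix},\quad C=\begin{bmatrix}I&0\end{bmatrix}.
\]

\begin{assumption}\label{as:net}
The following hold.
\begin{enumerate}[(i)]
\item $A$ is Hurwitz.
\item $CA^{-1}B=0$.
\item There are $D>0$ and a symmetric positive definite $P$ such that, for all $x$ and $u$,
\[
x^TP(Ax+Bu)\le -D|Cx|^2-(Cx)^Tu .
\]
\end{enumerate}
\end{assumption}

For one bus, (i) and (ii) are the hypotheses of \cite{KL}; (ii) says that secondary control removes steady state frequency errors. Part (iii) is strict passivity. It holds for linearized lossless lines if the supply dynamics at each bus are input strictly passive with a positive definite quadratic storage function, which is the linear form of the decentralized condition in \cite{KML}.

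Let $d^{s,*}$ be the mean demand of the uncontrolled TCLs, defined below, and let $(0,\hat x^*)$ be the corresponding equilibrium. With $x=(\omega,\hat x-\hat x^*)$, $u=d^s-d^{s,*}$ and $V(x)=\frac12x^TPx$, we have
\begin{equation}\label{eq:lin}
\dot x=Ax+Bu,\quad \omega=Cx,\quad \dot V\le-D|\omega|^2-\omega^Tu .
\end{equation}

The next assumption is needed only for Theorem \ref{thm:sup} and Corollary \ref{cor:main}. It allows integrators and stable lags in \eqref{eq:gen}, and excludes undamped oscillators.

\begin{assumption}\label{as:settle}
The matrix $e^{\hat At}$ converges as $t\to\infty$.
\end{assumption}

\section{Thermostatically controlled loads}\label{sec:tcl}

We use the model of cooling loads in \cite{KL},
\[
\dot T_j=-k_j(T_j-\hat T_j+\lambda_j\overline d_j\sigma_j),
\]
with $k_j,\lambda_j>0$ and ambient temperature $\hat T_j$. The comfort band $[\underline T_j,\overline T_j]$ satisfies $\hat T_j-\lambda_j\overline d_j<\underline T_j<\overline T_j<\hat T_j$. The \emph{cooling level} $y_j=(\hat T_j-T_j)/(\lambda_j\overline d_j)$ obeys
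\begin{equation}\label{eq:y}
\dot y_j=k_j(\sigma_j-y_j),
\end{equation}
and the comfort band becomes an interval $[\underline y_j,\overline y_j]\subset(0,1)$. A conventional thermostat switches ON at $\underline y_j$ and OFF at $\overline y_j$.

\subsection{Periods and duty cycles}

Let $g(y)=\ln(y/(1-y))$. By \eqref{eq:y}, a thermostat operating on a band $[a,b]\subset(0,1)$ has period
\begin{equation}\label{eq:period}
(g(b)-g(a))/k_j .
\end{equation}
Its duty cycle, the mean of $\sigma_j$, equals the mean of $y_j$. For the comfort band we denote the period by $\pi_j$ and the duty cycle by $\alpha_j$. We put
\[
d^{s,*}_i=\sum_{j\in N_i}\alpha_j\overline d_j,\qquad
\Gamma=\sum_{j\in N}\overline d_j,\qquad v=\sum_{j\in N}\overline d_j^{\,2}.
\]
Equal magnitudes give $v=\Gamma^2/|N|$. We fix $\Gamma$ and positive bounds $k_{\min}\le k_j\le k_{\max}$ and $\pi_{\min}\le\pi_j\le\pi_{\max}$, and call these five numbers the \emph{population bounds}. Some results use the following hypothesis of \cite{KL}.

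\begin{assumption}\label{as:irr}
The ratio $\pi_j/\pi_l$ is irrational whenever $j\ne l$.
\end{assumption}

\subsection{Limitations of the existing threshold scheme}

The scheme of \cite{KL} adds two rules to the thermostat, with parameters $\omega^1_j>0$ and $0<\epsilon_j<(\overline T_j-\underline T_j)/2$:
\begin{equation}\label{eq:KL}
\begin{aligned}
&\text{switch ON if }\omega\ge\omega_j^1\text{ and }T_j\ge\underline T_j+\epsilon_j,\\
&\text{switch OFF if }\omega\le-\omega_j^1\text{ and }T_j\le\overline T_j-\epsilon_j.
\end{aligned}
\end{equation}
Let $\hat L=\int_0^\infty|Ce^{At}B|\,dt$. The design condition of \cite{KL} implies
\begin{equation}\label{eq:small}
\sum_{j:\,\omega_j^1\le w}\max(\alpha_j,1-\alpha_j)\,\overline d_j\le w/\hat L\quad\text{for all }w\ge0 .
\end{equation}

Let $a_j$ be the peak to peak amplitude of the periodic response of $\omega$ to the input $u=\sigma_j-\alpha_j$, where $\sigma_j$ is the conventional cycle. Then $\sum_j\overline d_ja_j$ is the frequency swing of an uncontrolled population whose phases are aligned in the worst way.

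\begin{proposition}\label{prop:limits}
Consider one bus satisfying Assumption \ref{as:net}(i)--(ii), with loads that start in their comfort bands and use \eqref{eq:KL}.
\begin{enumerate}[(i)]
\item Let \eqref{eq:small} hold, and let $\omega^u$ be the frequency produced by conventional thermostats from the same initial state. Then $\sup_t|\omega(t)|\ge\frac13\sup_t|\omega^u(t)|$.
\item If \eqref{eq:small} holds and the numbers $1/\pi_j$ are rationally independent, then every solution satisfies
\[
\limsup_{t\to\infty}|\omega(t)|\ge\frac16\sum_{j\in N}\overline d_ja_j .
\]
\item Suppose that the loads share $\hat T_j$, $\lambda_j\overline d_j$, $\epsilon_j$, a band with $\underline y_j+\overline y_j=1$, and a threshold $\omega^1$. If $\omega^1$ is small enough, there is a periodic solution in which all loads switch simultaneously. The admissible range of $\omega^1$ and the nonzero frequency oscillation do not depend on $|N|$ or on the values $k_j\in[k_{\min},k_{\max}]$.
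\end{enumerate}
\end{proposition}

The amplitude $a_j$ is a continuous function of $(\pi_j,\alpha_j)$, and it is positive because $\dot\omega$ jumps at each switch. For parameters in a compact set, the bound in (ii) therefore does not decrease to zero as $|N|$ grows. The excursions may be very far apart, but the finite time intervals in \cite[Theorem 2]{KL} cannot be replaced by a half line.

\section{Frequency control of thermostatic loads}\label{sec:main}

Under \eqref{eq:KL}, an intervention changes the phase of a load permanently. In the scheme below the phase is kept by a clock, on which the frequency has no effect.

\subsection{Frequency control scheme}

Fix an integer $n\ge2$. Load $j$ stores three periodic solutions $(y_j^m,\sigma_j^m)$ of \eqref{eq:y}, indexed by $m\in\{-1,0,1\}$. We abbreviate the indices $\pm1$ to $\pm$.
\begin{itemize}
\item The \emph{nominal cycle} $y_j^0$ is the conventional cycle, with an arbitrary phase.
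\item The \emph{cold cycle} $y_j^+$ is the thermostat cycle of period $\pi_j/n$ whose band has upper end $\overline y_j$. It is at $\overline y_j$ whenever $y_j^0$ is.
\item The \emph{warm cycle} $y_j^-$ is the thermostat cycle of period $\pi_j/n$ whose band has lower end $\underline y_j$. It is at $\underline y_j$ whenever $y_j^0$ is.
\end{itemize}
By \eqref{eq:period}, the cold and warm bands are uniquely determined and lie in the comfort band. One private clock, read modulo $\pi_j$, generates all three cycles. We denote their duty cycles by $\alpha_j^m$, so that $\alpha^0_j=\alpha_j$.

\begin{lemma}\label{lem:order}
At all times $y_j^-\le y_j^0\le y_j^+$, and hence $\alpha_j^-\le\alpha_j\le\alpha_j^+$. The cold and warm bands have width at most $k_j\pi_j/(4n)$.
\end{lemma}

A load $j\in N_i$ has an activation threshold $\omega_j^1$, a release threshold $\omega_j^0\in(0,\omega_j^1)$, and a mode $m_j\in\{-1,0,1\}$. The mode jumps from $0$ to $\pm1$ when $\pm\omega_i$ rises to $\omega_j^1$, and returns to $0$ when $\pm\omega_i$ falls to $\omega_j^0$. Thus
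\begin{equation}\label{eq:mode}
m_j=0\Rightarrow|\omega_i|<\omega_j^1,\qquad m_j=\pm1\Rightarrow\pm\omega_i>\omega_j^0 .
\end{equation}
The load moves towards the selected cycle and then follows it:
\begin{equation}\label{eq:rule}
\sigma_j=\begin{cases}1,&y_j<y_j^{m_j},\\ 0,&y_j>y_j^{m_j},\\ \sigma_j^{m_j},&y_j=y_j^{m_j}.\end{cases}
\end{equation}

When $\omega_i$ reaches $-\omega_j^1$, the load is OFF at once unless it is in its warm band. When $\omega_i$ reaches $\omega_j^1$, it is ON at once unless it is in its cold band. This is the emergency response of \eqref{eq:KL}, with the two bands in the role of $\epsilon_j$. We say that the load is \emph{at rest} if $m_j=0$ and $y_j=y_j^0$. It then behaves exactly as a conventional thermostat.

Let $q_j(w)=\sgn w$ if $|w|\ge\omega_j^1$, and $q_j(w)=0$ otherwise. Let $h_j(w)=\omega_j^1-|w|$ if $\omega_j^0<|w|<\omega_j^1$, and $h_j(w)=0$ otherwise. Define
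\[
\psi_i(w)=\sum_{j\in N_i}\overline d_j\Big[\int_0^w(\alpha_j^{q_j(\nu)}-\alpha_j)\,d\nu-h_j(w)\Big].
\]

\begin{dcond}\label{dc}
For all $i\in\mathcal{B}$ and $w\in\mathbb{R}$, it holds that $\psi_i(w)\ge-Dw^2/2$.
\end{dcond}

The integrals in $\psi_i$ are nonnegative by Lemma \ref{lem:order}. It is therefore sufficient that
\begin{equation}\label{eq:suff}
\sum_{j\in N_i}\overline d_j\,\frac{\omega_j^1-\omega_j^0}{(\omega_j^0)^2}\le\frac D2,\qquad i\in\mathcal{B}.
\end{equation}
For \emph{any} activation thresholds and any amount of load, \eqref{eq:suff} holds once the hysteresis is narrow enough. The condition is local to each bus, and involves the network only through $D$.

\subsection{Analysis of solutions}

\begin{definition}
An initial condition is \emph{admissible} if \eqref{eq:mode} holds and $y_j^-\le y_j\le y_j^+$ for all $j$. A \emph{solution} starts from an admissible initial condition and is defined for all $t\ge0$. Its states $x,y_j$ are absolutely continuous, its signals $m_j,\sigma_j$ have finitely many jumps in bounded time, and it obeys \eqref{eq:swing}, \eqref{eq:gen}, \eqref{eq:y}, the mode rule and \eqref{eq:rule}.
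\end{definition}

The network state and the clock phases are unrestricted. Any state of a conventional thermostat within its band is covered, by taking $y_j^0$ to be the cycle through that state. In particular, the loads may start fully synchronized.

\begin{lemma}\label{lem:sol}
Let Assumption \ref{as:net} hold. Every admissible initial condition gives a unique solution, and the following hold for $j\in N_i$.
\begin{enumerate}[(i)]
\item $y_j^-\le y_j\le y_j^+$ at all times, so the comfort band is respected. Moreover, $\sigma_j\ge\sigma_j^+$ when $m_j=1$, and $\sigma_j\le\sigma_j^-$ when $m_j=-1$.
\item Once $m_j$ has been constant for a time $\pi_j$, we have $y_j=y_j^{m_j}$ until the next change of mode.
\item On a unit time interval where $|\dot\omega_i|\le R$, the load switches at most $8+4R/(\omega_j^1-\omega_j^0)+2n/\pi_j$ times.
\end{enumerate}
The same is true for loads driven by any prescribed locally Lipschitz signal $\omega$.
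\end{lemma}

Part (iii) excludes Zeno behavior. It does not give a minimum time between every pair of switches.

Choose $c_A,\beta>0$ with $\|e^{At}\|\le c_Ae^{-\beta t}$. Put $X=1+c_A\|B\|\Gamma/\beta$ and $R=\|A\|X+\|B\|\Gamma$. Since $|u|\le\Gamma$,
\begin{equation}\label{eq:ult}
|x(t)|\le X\ \text{ and }\ |\dot\omega(t)|\le R\quad\text{for }t\ge t_0,
\end{equation}
where $t_0=\beta^{-1}\ln(1+c_A|x(0)|)$.

\subsection{Passivity of the aggregate demand}

Define the storage function and the \emph{reference fluctuation} at bus $i$ by
\begin{align*}
W_i&=\sum_{j\in N_i}\frac{\overline d_j\,\omega_j^1}{k_j}\,|y_j-y_j^0|,\\
r_i(\nu,t)&=\sum_{j\in N_i}\overline d_j\big(\sigma_j^{q_j(\nu)}(t)-\alpha_j^{q_j(\nu)}\big).
\end{align*}
For fixed $\nu$, the signal $r_i(\nu,\cdot)$ is a sum of periodic signals of zero mean. It is determined by the clocks alone.

\begin{theorem}\label{thm:passive}
For any thresholds, any admissible initial condition and any locally Lipschitz signal $\omega_i$, the proposed scheme satisfies
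\begin{equation}\label{eq:diss}
\dot W_i\le\omega_iu_i-\psi_i(\omega_i)-\int_0^{\omega_i}r_i(\nu,t)\,d\nu .
\end{equation}
\end{theorem}

Theorem \ref{thm:passive} involves no linearization and no mean field limit. It can be read by regarding $|\omega_i|$ as a price. Up to hysteresis, a load moves away from its nominal cycle only at prices of at least $\omega_j^1$, and it is steered back only at lower prices. The function $W_i$ values the displaced energy at the price $\omega_j^1$. The switching that the temperature limits force during an emergency is tied to the clocks, and is accounted for by $r_i$.

\subsection{Performance analysis}

Let $\omega_m=\min_j\omega_j^1$ and $\omega_M=\max_j\omega_j^1$. Let $\mu$ be the measure with unit atoms at $0$ and $\pm\omega_M$, and with density $1/(2|\nu|)$ on $\omega_m\le|\nu|\le\omega_M$. Its total mass is
\[
\Lambda=3+\ln(\omega_M/\omega_m).
\]
We measure the alignment of the clocks by
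\[
\Phi(t)=\sum_{i\in\mathcal{B}}\int r_i(\nu,t)^2\,d\mu(\nu).
\]

\begin{theorem}\label{thm:ms}
Let Assumption \ref{as:net} and Design condition \ref{dc} hold, and put $H=V+\sum_iW_i$. Every solution satisfies, for $0\le t_1\le t_2$,
\begin{equation}\label{eq:L2}
\int_{t_1}^{t_2}|\omega|^2dt\le\frac{4H(t_1)}{D}+\frac4{D^2}\int_{t_1}^{t_2}\Phi\,dt .
\end{equation}
If Assumption \ref{as:irr} also holds, then $\mathbb{E}(\Phi)\le\Lambda v/4$ and
\begin{equation}\label{eq:ms}
\overline{\mathbb{E}}(|\omega|^2)\le\Lambda v/D^2 .
\end{equation}
\end{theorem}

The right side of \eqref{eq:ms} is unchanged when all activation thresholds are divided by the same factor, so it does not deteriorate as the gain grows.

\begin{remark}
If the initial clock phases are independent and uniform, then the expectation of $\Phi(t)$ is at most $\Lambda v/4$ at each time. Thus \eqref{eq:L2} also covers identical loads, in expectation.
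\end{remark}

The next theorem shows that this performance is not obtained by persistent intervention. Call an integer $l\ge0$ \emph{disturbed} if some load fails to be at rest at some time in $[l,l+1]$. Let $\chi$ be the upper density of the disturbed integers.

A \emph{design constant} may depend on the network matrices, the population bounds, $n$, an upper bound on the $\omega_j^1$, and positive lower bounds on the $\omega_j^0$ and on the $\omega_j^1-\omega_j^0$. It does not depend on $|N|$ or on the initial condition.

\begin{theorem}\label{thm:rest}
Let Assumption \ref{as:net} and Design condition \ref{dc} hold. There are design constants $\tau^*,\rho,c>0$ such that every solution has the following properties.
\begin{enumerate}[(i)]
\item If $t\ge t_0+\tau^*$ and $\int_{t-\tau^*}^{t+1}\Phi\le\rho$, then all loads are at rest throughout $[t,t+1]$.
\item Under Assumption \ref{as:irr}, $\chi\le cv$. If the numbers $1/\pi_j$ are rationally independent, then $\chi\le ce^{-1/(cv)}$.
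\item The upper long run number of switches of load $j$ per unit time is at most $2/\pi_j+c\chi$.
\end{enumerate}
\end{theorem}

Part (i) gives a desynchronization time. Provided that the clocks are spread out, every load is back exactly on its uncontrolled trajectory after a time that does not depend on $|N|$.

We now turn to bounds that hold at every instant. For a constant input $p$, let $x_p=-A^{-1}Bp$ be the equilibrium of \eqref{eq:lin}. Define the box
\[
K=\prod_{i\in\mathcal{B}}\Big[\sum_{j\in N_i}\overline d_j(\alpha_j^--\alpha_j),\ \sum_{j\in N_i}\overline d_j(\alpha_j^+-\alpha_j)\Big].
\]

\begin{theorem}\label{thm:sup}
Let Assumptions \ref{as:net} and \ref{as:settle} hold, and suppose that $\eta=\omega_M+1/n\le1$. There is a constant $c$, depending only on the network matrices and the population bounds, with the following properties.
\begin{enumerate}[(i)]
\item Every solution satisfies $|\omega(t)|\le c\eta^{1/4}$ for all $t\ge t_0+c/\eta$.
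\item If $x(0)=x_p$ for some $p\in K$, the same bound holds for all $t\ge0$.
\end{enumerate}
\end{theorem}

Part (ii) describes a step $-p$ in the uncontrollable demand, applied to a network at equilibrium. The peak deviation can then be made arbitrarily small, in contrast with Proposition \ref{prop:limits}(i). The box $K$ is nearly the whole range that the loads can sustain. Indeed, any controller that respects the comfort bands has long run duty cycles in $[\underline y_j,\overline y_j]$, and by Lemma \ref{lem:order} the numbers $\alpha_j^\pm$ are within $O(1/n)$ of the ends of this interval.

The three guarantees hold together for a single design.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{as:net} and \ref{as:settle} hold, and fix the population bounds and $\epsilon>0$. There are an integer $n$, thresholds $\omega^0<\omega^1$ common to all loads, and constants $\tau_\epsilon,c_\epsilon$ such that the following holds. For every $|N|$, every population with $\overline d_j=\Gamma/|N|$ that satisfies Assumption \ref{as:irr}, and every solution,
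\begin{gather*}
|\omega(t)|\le\epsilon\quad\text{for all }t\ge t_0+\tau_\epsilon,\\
\overline{\mathbb{E}}(|\omega|^2)\le\frac{3\Gamma^2}{D^2|N|},\qquad \chi\le\frac{c_\epsilon}{|N|}.
\end{gather*}
Each load stays in its comfort band, and its long run switching rate exceeds that of a conventional thermostat by at most $c_\epsilon/|N|$.
\end{corollary}

\begin{remark}
A small $\epsilon$ is obtained with a large $n$ and narrow hysteresis, so switching may be fast during interventions. Theorems \ref{thm:passive}--\ref{thm:rest} already hold for $n=2$, where the cold and warm cycles are only twice as fast as the nominal one. Unlike \eqref{eq:KL}, the proposed controller uses the parameters of its own thermal model.
\end{remark}

\section{Example on a multi-bus network}\label{sec:ex}

Consider linearized swing equations with integral control,
\[
\dot\theta=\omega,\qquad M\dot\omega=-p^L-D\omega-(\mathcal{L}+\mathcal{K})\theta-d^s .
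\]
Here $\mathcal{L}$ is the susceptance Laplacian of any connected graph, and $\mathcal{K}\ne0$ is a nonnegative diagonal matrix of integral gains. The matrix $\mathcal{L}+\mathcal{K}$ is positive definite. Assumption \ref{as:net} holds with
\[
V=\tfrac12\omega^TM\omega+\tfrac12(\theta-\theta^*)^T(\mathcal{L}+\mathcal{K})(\theta-\theta^*),
\]
and Assumption \ref{as:settle} holds since $\hat A=0$.

Suppose that the thresholds are spread with slope $\kappa$. By this we mean that, at each bus, the loads with $\omega_j^1$ in any interval of length $s$ have total magnitude at most $\kappa s+\max_j\overline d_j$. Take $\omega_j^0=\omega_j^1/(1+\gamma)$. Then $h_j(w)\le\gamma|w|$, and $h_j(w)$ vanishes unless $|w|<\omega_j^1<(1+\gamma)|w|$. Design condition \ref{dc} therefore holds if
\[
\kappa\gamma^2+\gamma\,\frac{\max_j\overline d_j}{\min_j\omega_j^0}\le\frac D2 .
\]
For small individual loads, a hysteresis of $5\%$ allows $\kappa=100D$ on every topology. For comparison, the single bus version of this system has peak gain $1/D$, so $\hat L\ge1/D$. Condition \eqref{eq:small} then limits the load with thresholds below $w$ to $2Dw$, which is a slope of $2D$.

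\section{Conclusion}\label{sec:con}

On strictly passive linear networks, deterministic TCLs can respond instantly and at arbitrary gain without self-sustained synchronization. It suffices that each load keeps its phase on a private clock, moves between three ordered cycles, and uses a narrow enough frequency hysteresis. The resulting dissipation inequality gives guarantees for finite populations over an infinite horizon. Compressor lockout, uncertain thermal parameters and nonlinear power flows are not treated here. Since Theorem \ref{thm:passive} makes no assumption on the network, it is available for the last of these problems.

\appendix

We use the Kronecker--Weyl theorem \cite{KN} in the following form. If $1/\pi_1,\dots,1/\pi_l$ are rationally independent, then every forward orbit of the flow with these velocities is dense in the torus $\mathbb{R}^l/\mathbb{Z}^l$, and the time average of a Riemann integrable function along it equals the integral of that function.

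\emph{Proof of Proposition \ref{prop:limits}:}
Let $S(w)=\{j:\omega_j^1\le w\}$. Condition \eqref{eq:small} gives $\sum_{j\in S(w)}\overline d_j\le2w/\hat L$.

(i) Take $w=\sup_t|\omega(t)|$. Loads outside $S(w)$ have the same trajectories in the two systems. The inputs thus differ by at most $2w/\hat L$, and the outputs by at most $2w$. Hence $|\omega^u|\le3w$.

(ii) Take $w>\limsup_t|\omega(t)|$. Loads outside $S(w)$ eventually follow conventional cycles. Let $F$ be the sum of the periodic responses to their inputs $\overline d_j(\sigma_j-\alpha_j)$. By \eqref{eq:small}, the loads in $S(w)$ contribute at most $w$ to $|\omega|$, so $\limsup_t|F(t)|\le2w$. Density of the orbit of the phases gives
\[
\sum_{j\notin S(w)}\overline d_ja_j=\limsup_{t\to\infty}F-\liminf_{t\to\infty}F\le4w .
\]
Since $\sigma_j\in\{0,1\}$, we have $a_j\le\hat L$, and so $\sum_{j\in S(w)}\overline d_ja_j\le2w$. Adding the two bounds proves the claim.

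(iii) By symmetry $\alpha_j=1/2$. Let all $\sigma_j$ equal one square wave $\sigma$ whose ON and OFF times both equal $s$. Then $u=\Gamma(\sigma-1/2)$ has a primitive of size $O(s)$. Integration by parts shows that the periodic responses satisfy $x=O(s)$ and $y_j=1/2+O(s)$, uniformly in $k_j\in[k_{\min},k_{\max}]$. Hence $M\dot\omega=-u+O(s)$.

For small $s$, the frequency therefore strictly decreases while $\sigma=1$ and strictly increases while $\sigma=0$. Since $\omega(t+s)=-\omega(t)$, it equals some $w(s)>0$ at each ON switch and $-w(s)$ at each OFF switch. The temperatures stay in $(\underline T_j+\epsilon_j,\overline T_j-\epsilon_j)$. This is thus a solution of \eqref{eq:KL} with $\omega^1=w(s)$. The function $w(s)$ is continuous and tends to $0$ with $s$, so it takes all small positive values. \hfill$\blacksquare$

The substitution $(y,\sigma,\omega)\mapsto(1-y,1-\sigma,-\omega)$ preserves \eqref{eq:y} and exchanges the roles of the cold and warm cycles. We refer to this below as symmetry.

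\emph{Proof of Lemma \ref{lem:order}:}
We drop the index $j$. Consider two consecutive visits of $y^0$ to $\overline y$. The function $e^{kt}(y^+-y^0)$ vanishes at both. Its derivative $ke^{kt}(\sigma^+-\sigma^0)$ is nonnegative on the first part of the interval, where $\sigma^0=0$, and nonpositive on the rest, where $\sigma^0=1$. Hence $y^+\ge y^0$. Symmetry gives $y^-\le y^0$, and averaging orders the duty cycles. The bound on the widths follows from \eqref{eq:period} and $g'\ge4$. \hfill$\blacksquare$

\emph{Proof of Lemma \ref{lem:sol}:}
We drop the indices $i,j$ and first prove (i)--(iii) on any interval of existence.

If $y>y^+$, then $y>y^m$ for every $m$ by Lemma \ref{lem:order}. So $\sigma=0$ and $y-y^+$ is decreasing. Hence $y\le y^+$ is preserved. In mode $1$, rule \eqref{eq:rule} then gives $\sigma=1$ or $\sigma=\sigma^+$. With symmetry, this proves (i).

While the mode is constant, $e=y-y^m$ satisfies $\dot e=k(\sigma-\sigma^m-e)$, so $|e|$ is nonincreasing by \eqref{eq:rule}. Thus $\sigma$ is constant until $e=0$, and $e$ remains zero afterwards. A constant $\sigma$ takes $y$ across the whole comfort band in less than $\pi$, so $y$ meets $y^m$ within that time. This proves (ii).

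Consecutive mode changes are at least $(\omega^1-\omega^0)/R$ apart. They cut a unit interval into at most $2+R/(\omega^1-\omega^0)$ pieces. On a piece of length $s$, the load switches at most once at the start, once on meeting the cycle, and $2+2ns/\pi$ times in following it. Summing gives (iii).

Finally, call an event a mode change, a meeting with the selected cycle, or a switch of a reference. Between events the system is linear with constant input. The inequalities in \eqref{eq:mode} are strict, so the motion is uniquely determined for a positive time after each event. The input is bounded, so $\dot\omega$ is bounded on bounded intervals, and the preceding counts show that events cannot accumulate. Concatenation gives the unique solution on $[0,\infty)$. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:passive}:}
Consider one load and drop the indices. Write $\omega=s+z$, where $s$ is the projection of $\omega$ onto $[-\omega^1,\omega^1]$. Then
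\begin{equation}\label{eq:split}
\omega\sigma-\int_0^\omega\sigma^{q(\nu)}d\nu=s(\sigma-\sigma^0)+z(\sigma-\sigma^{q(\omega)}).
\end{equation}
If $z\ne0$, then $m=q(\omega)=\sgn z$ by \eqref{eq:mode}. The last term of \eqref{eq:split} is therefore nonnegative, by Lemma \ref{lem:sol}(i).

Let $e=y-y^0$ and $W=\omega^1|e|/k$. From $\dot e=k(\sigma-\sigma^0-e)$ we get
\[
\dot W\le\omega^1\sgn(e)(\sigma-\sigma^0).
\]
Also $\dot e=0$, and hence $\sigma=\sigma^0$, almost everywhere on $\{e=0\}$. We claim that
\begin{equation}\label{eq:claim}
\dot W\le s(\sigma-\sigma^0)+h(\omega).
\end{equation}

In mode $0$, rule \eqref{eq:rule} gives $\sgn(e)(\sigma-\sigma^0)=-|\sigma-\sigma^0|$. The claim follows from $|s|\le\omega^1$ and $h\ge0$.

In mode $1$, if $e<0$ then $y<y^+$, so $\sigma=1\ge\sigma^0$. Whatever the sign of $e$, we thus have
\[
\dot W\le\omega^1(\sigma-\sigma^0)\le s(\sigma-\sigma^0)+\omega^1-s .
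\]
Here $\omega^1-s=h(\omega)$, because $\omega>\omega^0$. Mode $-1$ follows by symmetry, and \eqref{eq:claim} is proved.

Combining \eqref{eq:split} and \eqref{eq:claim} gives
\begin{align*}
\dot W\le{}&\omega(\sigma-\alpha)-\int_0^\omega(\sigma^{q(\nu)}-\alpha^{q(\nu)})\,d\nu\\
&-\int_0^\omega(\alpha^{q(\nu)}-\alpha)\,d\nu+h(\omega).
\end{align*}
Multiplying by $\overline d_j$ and summing over $N_i$ yields \eqref{eq:diss}. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:ms}:}
By \eqref{eq:lin}, \eqref{eq:diss} and Design condition \ref{dc},
\[
\dot H\le-\frac D2|\omega|^2-\sum_i\int_0^{\omega_i}r_i(\nu,t)\,d\nu .
\]
Fix $i$ and $t$, and write $r(\nu)=r_i(\nu,t)$. For $w\ge0$,
\[
-\int_0^wr(\nu)\,d\nu-\frac D4w^2\le\int_0^\infty\Big(|r(\nu)|-\frac{D\nu}2\Big)_+d\nu .
\]
The function $r$ is constant on $[0,\omega_m)$ and on $[\omega_M,\infty)$. Since $\int_0^\infty(a-D\nu/2)_+d\nu=a^2/D$ for $a\ge0$, these two ranges contribute at most $(r(0)^2+r(\omega_M)^2)/D$. Between them, the integrand is at most $r(\nu)^2/(2D\nu)$. The right side is thus at most $D^{-1}\int r^2d\mu$. The same bound holds for $w\le0$. Consequently
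\[
\dot H\le-\frac D4|\omega|^2+\frac{\Phi}{D},
\]
and \eqref{eq:L2} follows from $H\ge0$.

For fixed $\nu$, the term of $r_i(\nu,\cdot)$ with index $j$ has period $\pi_j$, zero mean, and mean square at most $\overline d_j^{\,2}/4$. Under Assumption \ref{as:irr}, the Kronecker--Weyl theorem for pairs shows that products of different terms have zero mean, as in \cite[Theorem 1]{KL}. Hence $\sum_i\mathbb{E}(r_i(\nu,\cdot)^2)\le v/4$. Only finitely many signals $r_i(\nu,\cdot)$ occur as $\nu$ varies, so $\mathbb{E}(\Phi)\le\Lambda v/4$. Dividing \eqref{eq:L2} by $t_2$ and letting $t_2\to\infty$ gives \eqref{eq:ms}. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:rest}:}
(i) Let $b>0$ be the lower bound on the $\omega_j^0$, and let $G^2=\int_0^\infty\|Ce^{At}B\|^2dt$. Choose $\rho,L>0$ such that
\[
G\sqrt\rho\le b/3,\qquad c_AXe^{-\beta L}\le b/3 .
\]
After time $t_0$ we have $H\le\|P\|X^2/2+\Gamma\omega_M/k_{\min}$, so $H\le\bar H$ for a design constant $\bar H$. Put
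\[
Q=4\bar H/D+4\rho/D^2,\qquad \ell=L+\pi_{\max}+b/R .
\]
Choose an integer $J>8RQ/b^3$ and let $\tau^*=J\ell$.

Under the hypothesis of (i), inequality \eqref{eq:L2} gives $\int_{t-\tau^*}^t|\omega|^2\le Q$. Split $[t-\tau^*,t]$ into $J$ intervals of length $\ell$. If $|\omega|\ge b$ somewhere in one of them, then by \eqref{eq:ult} we have $|\omega|\ge b/2$ on a subinterval of length $b/(2R)$. That interval contributes at least $b^3/(8R)$ to the integral. By the choice of $J$, there is therefore an interval $[t_1,t_1+\ell]$ of the partition on which $|\omega|<b$.

All modes are zero on this interval. By Lemma \ref{lem:sol}(ii), all loads are at rest from $t_2=t_1+\pi_{\max}$ onwards, for as long as $|\omega|<b$. Suppose that $s\le t+1$ is the first later time with $|\omega(s)|=b$. Then $s-t_2\ge L$. On $[t_2,s)$ we have $u_i=r_i(0,\cdot)$, so $|u|^2\le\Phi$. Variation of constants and the Cauchy--Schwarz inequality give
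\[
|\omega(s)|\le c_AXe^{-\beta L}+G\sqrt\rho\le2b/3,
\]
a contradiction. This proves (i).

(ii) Each time belongs to at most $\tau^*+2$ of the windows $[l-\tau^*,l+1]$. By (i), the integral of $\Phi$ exceeds $\rho$ on the window of every large disturbed $l$. Thus
\[
\chi\le(\tau^*+2)\,\mathbb{E}(\Phi)/\rho\le(\tau^*+2)\Lambda v/(4\rho).
\]

For the second bound, let $\rho_1=\rho/(2\tau^*+2)$ and $\rho_2=\rho_1/(|\mathcal{B}|\Lambda)$. On the same windows the integral of $(\Phi-\rho_1)_+$ exceeds $\rho/2$, and
\[
(\Phi-\rho_1)_+\le\sum_i\int(r_i^2-\rho_2)_+\,d\mu .
\]
By the Kronecker--Weyl theorem, the time average of $(r_i(\nu,\cdot)^2-\rho_2)_+$ equals its expectation under independent uniform clock phases. Under that law $r_i$ is a sum of independent centered variables with ranges of length $\overline d_j$. Hoeffding's inequality \cite{hoeffding} then gives $\Pr(|r_i|\ge a)\le2e^{-2a^2/v}$ for $a>0$. Since $|r_i|\le\Gamma$, we obtain
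\[
\chi\le\frac{4(\tau^*+2)}{\rho}\,|\mathcal{B}|\,\Lambda\,\Gamma^2e^{-2\rho_2/v}.
\]
As $\Lambda$ is bounded by a design constant, (ii) follows.

(iii) Outside the disturbed unit intervals, load $j$ switches only when $\sigma_j^0$ does. On each disturbed interval after $t_0$, Lemma \ref{lem:sol}(iii) bounds its number of switches by a design constant. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:sup}:}
All constants in this proof depend only on the network matrices and the population bounds, and all times are at least $t_0$. Define
\[
U(t)=\min_{p\in K}V(x(t)-x_p).
\]
Assumption \ref{as:net}(ii) gives $Cx_p=0$, so $|\omega|^2\le2\|P^{-1}\|U$. It suffices to show that $U=O(\sqrt\eta)$ at the stated times.

\emph{Part 1: dissipation.} We show that, for $t_1\le t_2$,
\begin{equation}\label{eq:U}
U(t_2)\le U(t_1)-D\int_{t_1}^{t_2}|\omega|^2dt+c_1\eta(1+t_2-t_1).
\end{equation}
Let $p\in K$ attain the minimum at $t_1$. The state $x-x_p$ satisfies \eqref{eq:lin} with input $u-p$ and the same output $\omega$. Hence
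\[
\tfrac{d}{dt}V(x-x_p)\le-D|\omega|^2-\omega^T(u-p).
\]

Put $z_i^\pm=(\pm\omega_i-\omega_M)_+$. If $z_i^+>0$, then all loads at bus $i$ are in mode $1$. Lemma \ref{lem:sol}(i) and $p\in K$ then give $u_i-p_i\ge r_i(\omega_M,t)$. Similarly, $z_i^->0$ implies $u_i-p_i\le r_i(-\omega_M,t)$. Since $|u_i-p_i|\le\Gamma$,
\[
\omega_i(u_i-p_i)\ge-\omega_M\Gamma+z_i^+r_i(\omega_M,t)-z_i^-r_i(-\omega_M,t).
\]

The terms of $r_i(\pm\omega_M,\cdot)$ have zero mean and periods $\pi_j/n$. These two signals thus have primitives bounded by $\Gamma\pi_{\max}/n$. By \eqref{eq:ult}, the functions $z_i^\pm$ are bounded by $X$ and have Lipschitz constant $R$. Integration by parts gives
\[
\Big|\int_{t_1}^{t_2}z_i^\pm r_i(\pm\omega_M,t)\,dt\Big|\le\frac{\Gamma\pi_{\max}}n\big(2X+R(t_2-t_1)\big).
\]
Summing over the buses and using $U(t_2)\le V(x(t_2)-x_p)$ proves \eqref{eq:U}.

\emph{Part 2: detectability.} We show that, on any interval $I=[t,t+\tau]$ with $\tau\ge1$,
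\begin{equation}\label{eq:det}
\min_IU\le c_2\Big(\tau^{-2}+\tau\int_I|\omega|^2\Big).
\end{equation}
Write $\langle\cdot\rangle$ for the mean over $I$. By \eqref{eq:y}, $\langle\sigma_j\rangle=\langle y_j\rangle+O(1/\tau)$. By Lemma \ref{lem:sol}(i), $\langle y_j\rangle$ lies between the numbers $\langle y_j^\pm\rangle=\alpha_j^\pm+O(1/\tau)$. So $\langle u\rangle=p+O(1/\tau)$ for some $p\in K$. Averaging $\dot x=Ax+Bu$ over $I$ and using $|x|\le X$ gives
\begin{equation}\label{eq:mean}
\langle x\rangle=x_p+O(1/\tau).
\end{equation}

By Assumption \ref{as:settle}, $e^{\hat As}$ tends to a matrix $\Pi$, and the convergence is necessarily exponential. The vector $\xi=\hat x-\hat x^*$ satisfies $\dot\xi=\hat A\xi+\hat B\omega$. Variation of constants from time $t$ shows that the constant vector $x^\circ=(0,\Pi\xi(t))$ satisfies
\[
\langle|x-x^\circ|\rangle=O\Big(\frac1\tau+\int_I|\omega|\Big).
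\]
By \eqref{eq:mean}, the same estimate holds for $|x^\circ-x_p|$, and hence for $\langle|x-x_p|\rangle$. At some point of $I$, the distance $|x-x_p|$ is at most its mean. Squaring and applying the Cauchy--Schwarz inequality proves \eqref{eq:det}.

\emph{Part 3: iteration.} Take $\tau=\eta^{-1/4}$ and $\Delta=2c_1\eta\tau$, and let $U_l=U(t_0+l\tau)$. On every subinterval of $I_l=[t_0+l\tau,t_0+(l+1)\tau]$, the last term in \eqref{eq:U} is at most $\Delta$.

If $D\int_{I_l}|\omega|^2\ge2\Delta$, then $U_{l+1}\le U_l-\Delta$. Otherwise, we apply \eqref{eq:det} and then \eqref{eq:U} from the minimizing time, which gives
\[
U_{l+1}\le c_2(\tau^{-2}+2\Delta\tau/D)+\Delta\le c_3\sqrt\eta .
\]
In both cases
\[
U_{l+1}\le\max(U_l-\Delta,\ c_3\sqrt\eta).
\]
Thus $U_l\le c_3\sqrt\eta$ for all $l\ge U_0/\Delta$. On the corresponding intervals $I_l$, inequality \eqref{eq:U} gives $U\le c_3\sqrt\eta+\Delta=O(\sqrt\eta)$. Since $0\in K$, we have $U_0\le\|P\|X^2/2$. The waiting time is at most $\tau(1+U_0/\Delta)=O(1/\eta)$, which proves (i).

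If $x(0)=x_p$ with $p\in K$, extend $u$ to negative times by the constant $p$, noting that $|p|\le\Gamma$. Then $x(t)=\int_0^\infty e^{As}Bu(t-s)\,ds$, so the bounds in \eqref{eq:ult} hold for all $t\ge0$. The argument above applies with $t_0$ replaced by $0$ and with $U_0=0$. This proves (ii). \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor:main}:}
With $c$ from Theorem \ref{thm:sup}, choose $\omega^1$ and $n$ so that $\omega^1+1/n\le\min(1,(\epsilon/c)^4)$. Then choose $\omega^0\in(0,\omega^1)$ so that $\Gamma(\omega^1-\omega^0)\le D(\omega^0)^2/2$. These choices do not involve $|N|$. They give \eqref{eq:suff} and $\Lambda=3$. The claims follow from Lemma \ref{lem:sol} and Theorems \ref{thm:ms}--\ref{thm:sup} with $v=\Gamma^2/|N|$. \hfill$\blacksquare$

\end{document}
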